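# A Short Proof of Optimal Statistical Rates for Byzantine-Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Zhu et al. (2023) on Byzantine-robust federated learning with gradients of bounded covariance. It covers all five of their aggregation rules and all three classes of losses, with the same or better rates and the same breakdown points. The only probabilistic input is one lemma, proved from Markov's and Jensen's inequalities, which gives the honest gradients weights of the form $e^{-x^\top Qx/2}$. No matrix concentration, empirical process theory or minimax theorem is needed. The printed theorem omits some side conditions; we state them and show that it is false without them.

## 1 Introduction

In federated learning (FL), a server trains a model from gradients sent by $m$ clients, each holding $n$ samples. An $\epsilon$ fraction of the clients may be Byzantine and send anything. Zhu et al. (2023) showed that robust mean estimators give an error of order $\sigma\sqrt{\epsilon/n+d/(mn)}$ in dimension $d$, up to logarithms, when the gradient covariance is at most $\sigma^2I$. Their main result, Theorem 3.1, treats two tunings of Filtering, two tunings of No-regret, and a GAN estimator.

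Most of the work in that proof is imported. It uses three different statistical analyses and two algorithmic ones, and adds a continuity lemma to pass from a net to the whole parameter space. Oliveira et al. (2026) have since unified the statistical analysis of reweighting methods, using counting and truncation processes. This leaves a natural question:

> *Is there one elementary fact about the honest gradients from which all five guarantees follow?*

**Our Contribution.** Lemma D.1 is such a fact. It says that discarding a mass of about $(d\log(1/a)+\log(1/\delta))/(am)$ leaves an accurate mean and a second moment at most $1+2a$ times the population bound. The proof rests on the identity
$$\mathbb E_{\theta\sim N(0,Q)}\,[1-\cos(\theta^\top x)]=1-e^{-x^\top Qx/2}.$$
The left side averages bounded functions of one-dimensional projections, so a scalar exponential moment controls it for all $Q$ at once. The right side is the mass discarded by the weight $e^{-x^\top Qx/2}$. Its derivative in $Q$ is half the weighted second moment, so maximizing over $Q$ with a trace penalty produces the weights.

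The constant $1+2a$ matters twice. It is small enough for the explicit thresholds of Filtering and No-regret. With $a$ of order $\sqrt{d/m}$, up to logarithms, it also replaces uniform convergence over neural discriminators in the analysis of GAN.

| Step | Existing route | This paper |
|---|---|---|
| Sampling error, rules 1 and 2 | Truncation and matrix concentration | Lemma D.1 |
| Sampling error, rules 4 and 5 | Minimax duality, matrix Bernstein and Talagrand; or counting and truncation processes | Lemma D.1 |
| Sampling error, rule 3 | Uniform convergence over sigmoid networks | Lemma D.1 |
| Uniformity in the parameter | Continuity of each estimator | Reuse the weights of a net point |

*Table 1: Ingredients of the proofs. Appendix A gives references and credits.*

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\mu_q$ and $\mathrm{Cov}_q$ for the mean and covariance of a distribution $q$. The symbols $C,C_0,c$ and $\lesssim$ refer to positive universal constants.

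**FL Pipeline.** Client $i\in[m]$ holds samples $z^{i,1},\dots,z^{i,n}$, and all $mn$ samples are i.i.d. For a loss $f(w;z)$ on $\mathbb R^d$, let $F(w)=\mathbb E f(w;z)$ and $F_i(w)=\frac1n\sum_j f(w;z^{i,j})$. Let $w^*$ minimize $F$ over the parameter space $\mathcal W$.

**Threat Model.** In round $t$ client $i$ is asked for $\nabla F_i(w^t)$. An adversary who knows all the data replaces up to $\epsilon m$ of the answers, and may choose different clients in each round.

## 3 Byzantine-Robust Federated Learning Protocols

### 3.1 Description of the Protocol

Starting from $w^0\in\mathcal W$, the server aggregates the $m$ messages into a vector $g^t$ and sets
$$w^{t+1}=\Pi_{\mathcal W}(w^t-g^t/L).$$
This is Algorithm 1 of Zhu et al. (2023) in the setting of their Theorem 3.1. The subroutines are recalled in Appendix B.1. They work in units of $s=\sigma/\sqrt n$: messages are divided by $s$, and the output is multiplied by $s$.

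### 3.2 Theoretical Analysis

**Assumption 1.** $\mathcal W$ is convex and compact, with diameter $D$.

**Assumption 2.** Every $\nabla f(\cdot\,;z)$ is $L$-Lipschitz.

**Assumption 3.** $\|\mathrm{Cov}(\nabla f(w;z))\|\le\sigma^2$ for all $w\in\mathcal W$.

Put $r_t=\|w^t-w^*\|$ and $E_t=F(w^t)-F(w^*)$.

**Assumption 4.** One of the following holds.

- (a) $F$ is $\lambda$-strongly convex and $\nabla F(w^*)=0$.
- (b) $F$ is convex, $\nabla F(w^*)=0$, and $\mathcal W$ contains the ball of radius $2r_0$ about $w^*$.
- (c) $\|\nabla F\|\le M$ on $\mathcal W$, and $\mathcal W$ contains the ball of radius $2(M+\Delta)E_0/\Delta^2>0$ about $w^0$, with $\Delta$ as below.

For $0<\delta\le1/2$ and $\eta\in(0,1)$, define
$$K=d\log\Big(1+\frac{nmDL}{\sigma}\Big)+\log\frac1\delta,\qquad
\xi_F=\frac{2(1-\beta)}{(1-2\beta)^2},\qquad
\xi_N=\Big(\frac{2\eta+7}{3(1-(3+\eta)\beta)}\Big)^2 .$$
Here $\beta$ is the outlier fraction for which the subroutine is tuned.

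**Theorem 3.1.** *Let Assumptions 1–3 hold and let $\beta\ge\epsilon+C_0K/m$. Choose a subroutine and a number $\Delta$ in one of three ways:*

- *Filtering, with $\beta<1/2$, threshold $\xi\ge\xi_F$, and $\Delta\ge Cs\sqrt{\beta\xi}$;*
- *No-regret, with $\beta<1/(3+\eta)$, threshold $\xi\ge\xi_N$, and $\Delta\ge Cs\sqrt{\beta\xi}$;*
- *GAN, with $\epsilon+\sqrt{K/m}\le c$ and $\Delta\ge Cs\big(\epsilon+\sqrt{K/m}\big)^{1/2}$.*

*With probability at least $1-\delta$, every call to the subroutine terminates and $\|g^t-\nabla F(w^t)\|\le\Delta/2$ for all $t$. On this event, the three cases of Assumption 4 give respectively*

- *(a) $r_T\le(1-\lambda/L)^T r_0+\Delta/\lambda$ for all $T$;*
- *(b) $E_T\le3r_0\Delta$ for $T=\lfloor Lr_0/\Delta\rfloor$;*
- *(c) $\min_{t\le T}\|\nabla F(w^t)\|^2\le 2LE_0/T+\Delta^2$ for all $T\ge1$.*

The proof is in Appendices B.2 and D. The original conclusions are $r_T\le(1-\frac{\lambda}{L+\lambda})^Tr_0+2\Delta/\lambda$, $E_T\le16r_0\Delta(1+\Delta/(2L))$, and (c), so all three follow.

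**The five rules.** Take $\beta=\epsilon+C_0K/m$ and substitute the thresholds from Equations (1)–(5) of Zhu et al. (2023). Each resulting rate in Table 2 is at most a constant times their $\Delta_i$.

| Rule | Threshold $\xi$ | $\Delta$, up to a constant | Range |
|---|---|---|---|
| 1. No-regret | $\xi_N\big(1+\frac{d\log(d/\delta)}{m\beta}\big)$ | $\frac{s}{1-3\epsilon}\sqrt{\epsilon+\frac{K+d\log(d/\delta)}m}$ | $K/m\le c(1-3\epsilon)$, $\eta\le1-3\epsilon$ |
| 2. Filtering | $\xi_F\big(1+\frac{d\log(d/\delta)}{m\beta}\big)$ | $\frac{s}{1-2\epsilon}\sqrt{\epsilon+\frac{K+d\log(d/\delta)}m}$ | $K/m\le c(1-2\epsilon)$ |
| 3. GAN | none | $s\sqrt{\epsilon+\sqrt{K/m}}$ | $\epsilon+\sqrt{K/m}\le c$ |
| 4, 5. No-regret, Filtering | $C\big(1+\frac{d\log d+\log(1/\delta)}{m\beta}\big)$ | $s\sqrt{\epsilon+\frac{K+d\log d}m}$ | $\epsilon+K/m\le c$ |

*Table 2: The five original rates. Rules 1 and 2 keep their breakdown points $1/3$ and $1/2$. The original bounds for rules 3–5 also require $\epsilon$ to be below an unspecified constant.*

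**Corrections to the printed statement.** Some correction is unavoidable, since the printed theorem is false as it stands. Ours are as follows.

1. *Number of clients.* We require $m$ to be large compared with $K$, as in Table 2. Appendix C gives a counterexample when $m$ is unrestricted.
2. *Tuning.* The subroutines receive $\epsilon+C_0K/m$ in place of $\epsilon$, to allow for honest outliers. The printed thresholds diverge as $\epsilon\to0$, which gives a second counterexample in Appendix C.
3. *Units.* The printed $\log(1+nmDL)$ is our logarithm in units where $\sigma=1$. GAN is run on normalized messages, because the guarantee cited for it has an additive term that does not scale with $\sigma$.
4. *No-regret.* The printed pruning radius, $\Omega(\sqrt{d\log m})$, is left unspecified. We fix one, and follow the authors' rule that the step be inversely proportional to the squared diameter. The factor $1/(1-3\epsilon)$ also presupposes a small $\eta$, since $\xi_N$ is infinite at $\beta=1/(3+\eta)$.
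5. *Degenerate cases.* We take $\delta\le1/2$, round $T$ down in (b), and require a positive radius in (c). With radius zero, $w^0$ could be a boundary minimizer with a large gradient.

### 3.3 The Improved Rate without Bucketing

Theorem 3.2 of Zhu et al. (2023) uses bucketing to remove the term $d\log d$. Here it is enough to lower the threshold. Filtering with $\xi=\xi_F$ gives
$$\Delta\lesssim\frac{\sigma}{(1-2\epsilon)\sqrt n}\Big(\sqrt\epsilon+\sqrt{K/m}\Big)\qquad\text{whenever }K/m\le c(1-2\epsilon).$$
So the rate of their Theorem 3.2 is attained with breakdown point $1/2$.

Bucketing with a fixed partition is also covered. Form $k\ge10(\epsilon m+C_0K)$ equal buckets and regard each as one client with $mn/k$ samples. This leaves $K$ unchanged, and Theorem 3.1 applies with $\beta=0.1$. A threshold $\xi=C(1+d/k)$ gives $\Delta\lesssim\sigma\sqrt{k/(mn)}$.

## 4 Conclusion

One family of Gaussian weights accounts for the statistical behavior of all five aggregation rules. The logarithm in $K$ remains, and we do not know whether these protocols can avoid it.

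# Supplementary Material

## A Related Work

**Comparison with Zhu et al. (2023).** Their statistical guarantees come from Zhu et al. (2019) and Diakonikolas et al. (2017) for rules 1 and 2, from Zhu et al. (2022) for rule 3, and from Diakonikolas et al. (2020) for rules 4 and 5. The algorithmic guarantees come from Zhu et al. (2020), and a lemma for convex losses from Yin et al. (2018). We assume none of these results.

**Comparison with Diakonikolas et al. (2020) and Oliveira et al. (2026).** These stability theorems are the closest predecessors of Lemma D.1. The first combines minimax duality, truncation, and the matrix Bernstein and Talagrand inequalities, and then reweights again to control the mean. The second removes the $\log d$ loss without bucketing, through concentration of counting and truncation processes, so that improvement is not ours. It also covers effective rank and higher moments, which our lemma does not. Our contribution is the direct construction of the weights, and the use of their nearly sharp second moment to handle all five rules.

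**Borrowed techniques.** The first step of Lemma D.1 is the PAC-Bayesian method with Gaussian smoothing (Catoni and Giulini, 2017). Bahmani (2020) used the sine as an influence function. Passing from directions to matrices through a Gaussian vector is akin to the rounding arguments of Depersin and Lecué (2022) and Hopkins et al. (2020).

The deterministic arguments are condensed versions of known ones. Comparing the good and bad mass removed is the standard analysis of Filtering (Diakonikolas et al., 2017; Zhu et al., 2020). The No-regret argument follows Zhu et al. (2020). Reading a sigmoid as a distribution function is due to Zhu et al. (2022). Uniform control of the honest gradients appears in Su and Xu (2018) and Yin et al. (2019), and Gao et al. (2025) use good sets that vary over a net. The descent estimates are standard for inexact gradients; compare Yin et al. (2018).

## B Robust Estimation Subroutines

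### B.1 Algorithm Descriptions

The input is $y_1,\dots,y_m\in\mathbb R^d$. For a distribution $q$ on these points, let $V=\|\mathrm{Cov}_q\|$, let $v$ be a top unit eigenvector, and define the scores $g_i=(v^\top(y_i-\mu_q))^2$. Thus $\sum_iq_ig_i=V$. The first two algorithms start from a uniform $q$ and return $\mu_q$ as soon as $V\le\xi$.

**Filtering.** Multiply each $q_i$ by $1-g_i/\max_jg_j$, drop the points of weight zero, renormalize, and repeat.

**No-regret.** First discard every point that has more than $2\beta m$ points at distance greater than $2\sqrt m$. Let $m'$ points remain, and let $\mathcal Q$ be the set of distributions on them with all $q_i\le1/((1-\beta)m')$. With $\tau=\eta/(72m)$, repeatedly set $\tilde q_i\propto q_i(1-\tau g_i)$ and replace $q$ by $\arg\min_{q'\in\mathcal Q}\mathrm{KL}(q'\|\tilde q)$.

**GAN.** Let $S(t)=1/(1+e^{-t})$. Let $A(p,q)=\sup_\phi|\mathbb E_p\phi-\mathbb E_q\phi|$, where $\phi$ ranges over
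$$\phi(y)=S\Big(\sum_{j\le J}b_jS(v_j^\top y+t_j)\Big),\qquad \|b\|_1\le1,\quad \|v_j\|\le1,\quad t_j\in\mathbb R .$$
With $\nu$ the empirical distribution of the input, return the mean of a minimizer of $A(q,\nu)$ over all distributions $q$ with $\mathrm{Cov}_q\preceq I$.

All three subroutines commute with translations.

### B.2 Guarantees

**Definition B.1.** Let $0<a\le1/50$. A *$(\beta,a)$-core* of $y_1,\dots,y_m$ is a list of weights $p_i\in[0,1/m]$, vanishing when $\|y_i\|>\sqrt m$, such that
$$\sum_ip_i=1-\beta,\qquad\sum_ip_iy_iy_i^\top\preceq(1+2a)^2I,\qquad\Big\|\sum_ip_iy_i\Big\|\le6\sqrt\beta .$$
We write $\bar p=p/(1-\beta)$, and note that $(1+2a)^2\le1.1$.

**Theorem B.2.** *Suppose the input has a $(\beta,a)$-core.*

1. *If $\beta<1/2$ and $\xi\ge\xi_F$, Filtering returns a vector of norm $\lesssim\sqrt{\beta\xi}$.*
2. *If $\beta<1/(3+\eta)$ and $\xi\ge\xi_N$, so does No-regret.*
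3. *If $a\le\beta\le1/140$, GAN returns a vector of norm $\lesssim\sqrt\beta$.*

*Proof.* For a mixture $q=(1-t)r+tr'$ with $t<1$, we have $\mu_q-\mu_r=t(\mu_{r'}-\mu_r)$. The law of total variance gives $\|\mathrm{Cov}_q\|\ge t(1-t)\|\mu_{r'}-\mu_r\|^2$. Hence
$$\|\mu_q-\mu_r\|^2\le\frac t{1-t}\|\mathrm{Cov}_q\|.\tag{1}$$

**Filtering.** Let $\omega_i\in[0,1]$ be the product of the factors $1-g_i/\max_jg_j$ applied so far. Put
$$G=\sum_ip_i\omega_i,\qquad B=\sum_i(1/m-p_i)\omega_i,$$
so initially $G=1-\beta$ and $B=\beta$. While $G>0$, the distribution $r_i=p_i\omega_i/G$ is a component of $q$ of weight $G/(G+B)$. By (1),
$$\sum_ip_i\omega_ig_i\le G\,v^\top\mathrm{Cov}_r\,v+G\|\mu_q-\mu_r\|^2\le1.1+BV .$$
The total score $\sum_i\omega_ig_i/m$ equals $(G+B)V$. Put $u=1.1/\xi$ and $\kappa=V/\max_jg_j$. In a step with $V>\xi$, the mass $G$ therefore falls by at most $\kappa(B+u)$, and $B$ falls by at least $\kappa(G-u)$.

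Let $\ell=1$ if $\beta\ge0.1$, and $\ell=2$ otherwise. Then
$$\gamma:=1-(1+\ell)\beta\ge(1+1/\ell)u .$$
Indeed, in the first case $2u\le1.1(1-2\beta)^2/(1-\beta)\le1-2\beta$. In the second, $1.5u\le0.825(1-2\beta)\le1-3\beta$.

Initially $G-\ell B=\gamma$. Whenever $G-\ell B\ge\gamma$, we have $\ell(G-u)\ge B+u$, so the next step does not decrease $G-\ell B$. Thus $G\ge\gamma+\ell B>0$ throughout. Each step drops a point, so the algorithm stops.

At that time $B/G\le\beta/(\gamma+\ell\beta)\le2\beta$, and the core has lost mass $1-\beta-G\le2\beta$. By Cauchy–Schwarz, the lost mass contributes at most $\sqrt{2.2\beta}$ to the first moment. Hence
$$\|\mu_q\|\le\|\mu_q-\mu_r\|+\|\mu_r\|\le\sqrt{2\beta\xi}+\frac{6\sqrt\beta+\sqrt{2.2\beta}}{\gamma}\lesssim\sqrt{\beta\xi},$$
since $\gamma\ge0.7(1-2\beta)\ge0.7/\sqrt\xi$.

**No-regret.** The support of $p$ has at least $(1-\beta)m$ points, all within $2\sqrt m$ of one another, so it survives pruning. Since $1-2\beta>\beta$, every survivor is within $2\sqrt m$ of this support, and so has norm at most $3\sqrt m$. Therefore $\bar p\in\mathcal Q$ and $\tau g_i\le\eta/2$.

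For $q\in\mathcal Q$ we have $\sum_i\max(q_i,\bar p_i)\le1/(1-\beta)$. So $q$ and $\bar p$ share a component of weight at least $1-\beta/(1-\beta)$. Put $\rho^2=1.1/(1-\beta)\ge\|\mathrm{Cov}_{\bar p}\|$. Two applications of (1) give
$$\|\mu_q-\mu_{\bar p}\|\le\sqrt{\frac\beta{1-2\beta}}\,\big(\rho+\sqrt V\big).\tag{2}$$
Since $\|\mu_{\bar p}\|\le9\sqrt\beta$, this is the required bound once $V\le\xi$. It remains to prove termination.

Suppose $V>\xi$. Now put $\gamma=1-(3+\eta)\beta$ and $h=\rho/\sqrt V$. From $V>(7/(3\gamma))^2$ and $\beta<1/3$ we get $(1-\beta)h^2\le0.21\gamma$ and $2\beta h\le0.39\gamma$. We also have $\mathbb E_{\bar p}\,g\le\rho^2+\|\mu_q-\mu_{\bar p}\|^2$, so (2) gives
$$\Big(1+\frac\eta2\Big)\mathbb E_{\bar p}\,g\le\Big(1+\frac\eta2\Big)\frac{(1-\beta)h^2+2\beta h+\beta}{1-2\beta}\,V\le\frac{0.9\gamma+(1+\eta)\beta}{1-2\beta}\,V\le(1-0.1\gamma)V .$$
The KL projection $q^+$ of $\tilde q$ onto a closed convex set containing $\bar p$ satisfies $\mathrm{KL}(\bar p\|q^+)\le\mathrm{KL}(\bar p\|\tilde q)$ (Csiszár, 1975). Using $-\log(1-x)\le x+x^2$ on $[0,1/2]$,
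$$\mathrm{KL}(\bar p\|q^+)-\mathrm{KL}(\bar p\|q)\le\log(1-\tau V)-\mathbb E_{\bar p}\log(1-\tau g)\le-\tau V+\tau\Big(1+\frac\eta2\Big)\mathbb E_{\bar p}\,g\le-0.1\tau\gamma\xi .$$
The divergence is nonnegative and initially finite, so the algorithm stops.

**GAN.** Let $p'$ be the law of $\kappa y$, where $y\sim\bar p$ and $\kappa=\sqrt{1-\beta}/(1+2a)\in[1-3\beta,1]$. Then $\mathrm{Cov}_{p'}\preceq I$ and $\|\mu_{p'}\|\lesssim\sqrt\beta$. Discriminators take values in $[0,1]$, so $A(\bar p,\nu)\le\beta$. They also satisfy
$$|\phi(y)-\phi(\kappa y)|\le3\beta\sum_j|b_j|\,|v_j^\top y|,$$
so $A(p',\bar p)\le6\beta$. Since $p'$ is feasible, the minimizer $q$ obeys $A(q,p')\le2A(p',\nu)\le14\beta$.

Write $\mu_q-\mu_{p'}=hv$ with $h\ge0$ and $\|v\|=1$. The function $(S\circ S-\frac12)/(S(1)-\frac12)$ is the distribution function of a variable $Z$ with exponential tails. Let $U$ and $U'$ be $v^\top y-Z$ for $y\sim q$ and $y\sim p'$ respectively, with $Z$ independent of $y$. Both have variance at most $C=1+\mathrm{Var}\,Z$. The discriminators $S(S(v^\top y-t))$ show that their distribution functions differ by at most $14\beta/(S(1)-\frac12)\le70\beta$.

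Shift both variables so that $\mathbb EU'=0$ and $\mathbb EU=h$. Using the last bound on $[-R,h+R]$ and Chebyshev's inequality outside it,
$$h=\int\big(\mathbb P(U>t)-\mathbb P(U'>t)\big)\,dt\le70\beta(h+2R)+\frac{2C}R .$$
Take $R=\beta^{-1/2}$. As $70\beta\le1/2$, we get $h\lesssim\sqrt\beta$. ∎

## C Necessity of the Side Conditions

We give two counterexamples to the printed bound for rule 2. They are not used in the proof. Take $d=n=\sigma=1$, $L=2$ and $\delta=1/2$, and let every client be honest.

Fix $H\ge1$ and an integer $N\ge1$. Let $h$ be the 1-Lipschitz function that equals $H$ on $[H,2H]$ and vanishes outside $[0,3H]$. Let the $z_j$ be independent, equal to each of $\pm1$ with probability $1/(2H^2)$, and zero otherwise. Set
$$f'(w;z)=\lambda w+\sum_{j=N}^{2N-1}z_j\,h(w-3Hj),\qquad\lambda=\frac1{6mN},\qquad w^0=6HN,\qquad\mathcal W=[-w^0,w^0].$$
Assumptions 1–3 and 4(a) hold with $w^*=0$, and $|\lambda w|\le H/m$ on $\mathcal W$.

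Filtering returns a weighted average of the messages, so each step has length at most $H$. Call $j$ a *trap* if the aggregate is nonpositive on $[3Hj+H,\,3Hj+2H]$. The iterates cannot cross a trap. If one exists, then $\lambda r_t\ge H/(2m)$ for all $t$, whereas the printed theorem asserts $\limsup_t\lambda r_t\le2\Delta_2$.

**Too few clients.** Fix $m$ and $\epsilon=1/4$, and take $N=\lceil(2H^2)^m\rceil$. With probability at least $1-1/e>\delta$, some $j$ has $z_j=-1$ at every client, and is therefore a trap. But $\Delta_2=O(\sqrt{\log H})$ as $H\to\infty$.

**No allowance for honest outliers.** Take $H=m^2$ and $N=4H^2$. Let $\epsilon\le1/m$ be so small that the printed threshold is never exceeded, so Filtering returns the plain average. Then $j$ is a trap if the clients' values of $z_j$ have a negative sum. By symmetry this has probability at least $1/(4H^2)$, so a trap exists with probability at least $1-1/e$. But $K=O(\log m)$ and $\Delta_2\to0$ as $m\to\infty$.

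## D Proof of Theorem 3.1

**Lemma D.1 (Gaussian weights).** *Let $x_1,\dots,x_m\in\mathbb R^d$ be independent, with mean zero and covariance at most $I$. Let $0<a\le1$ and*
$$\alpha=\frac3m\Big(d\log\frac3a+\log\frac2\delta\Big).$$
*With probability at least $1-\delta$ there are weights $p_i\in[0,1/m]$ such that*
$$\sum_ip_i\ge1-\frac{3\alpha}a,\qquad\sum_ip_ix_ix_i^\top\preceq(1+2a)I,\qquad\Big\|\sum_ip_ix_i\Big\|\le6\sqrt{\frac\alpha a}.$$

*Proof.* **Step 1: a bound for all Gaussian averages.** Let $\psi$ be $1-\cos$ or $\sin$. Then $\psi''+\psi'^2/3$ equals $1-\psi/3-\psi^2/3$ or $1/3-\psi-\psi^2/3$, respectively. Both are at most $1-\psi/3\le e^{-\psi/3}$. Hence $(e^{\psi/3})''\le1/3$, which gives
$$e^{\psi(t)/3}\le1+\psi'(0)t/3+t^2/6,\qquad\text{and so}\qquad\mathbb E\,e^{\psi(\theta^\top x_i)/3}\le e^{\|\theta\|^2/6}.$$
Put $H(\theta)=\frac1m\sum_i\psi(\theta^\top x_i)-\frac{1+a}2\|\theta\|^2$. By independence, $\mathbb E\,e^{mH(\theta)/3}\le e^{-ma\|\theta\|^2/6}$. Integrate over $\theta$ and apply Markov's inequality. With probability at least $1-\delta$, for both choices of $\psi$,
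$$\int_{\mathbb R^d}e^{mH(\theta)/3}\,d\theta\le\frac2\delta\Big(\frac{6\pi}{ma}\Big)^{d/2}.$$
The rest of the proof is deterministic on this event.

For any $u\in\mathbb R^d$ and $Q\succeq0$, the density of $\theta\sim N(u,Q+I/m)$ is at most $(m/2\pi)^{d/2}$. Jensen's inequality therefore gives $\frac m3\mathbb E_\theta H(\theta)\le\frac d2\log\frac3a+\log\frac2\delta$. Since $\mathbb E\|\theta\|^2=\|u\|^2+\operatorname{tr}Q+d/m$,
$$\frac1m\sum_i\mathbb E_\theta\,\psi(\theta^\top x_i)\le\frac{1+a}2\big(\|u\|^2+\operatorname{tr}Q\big)+\alpha .$$
Define
$$p_i(Q)=\frac1m\exp\Big(-\frac12x_i^\top(Q+I/m)x_i\Big),\qquad R(Q)=1-\sum_ip_i(Q).$$
The Gaussian characteristic function evaluates both averages. Taking $\psi=1-\cos$ with $u=0$, and then $\psi=\sin$, we obtain
$$R(Q)\le\frac{1+a}2\operatorname{tr}Q+\alpha,\qquad\sum_ip_i(Q)\sin(u^\top x_i)\le\|u\|^2+\operatorname{tr}Q+\alpha .\tag{3}$$

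**Step 2: choice of $Q$.** Let $Q\succeq0$ maximize $R(Q)-\frac{1+2a}2\operatorname{tr}Q$. A maximizer exists because $R$ is continuous and $0\le R\le1$. Set $p_i=p_i(Q)$.

For a unit vector $v$, the derivative in the direction $vv^\top$ is nonpositive. This says $\sum_ip_i(v^\top x_i)^2\le1+2a$, which is the second claim.

The maximum is at least $R(0)\ge0$, so (3) forces $\operatorname{tr}Q\le2\alpha/a$. Using (3) again gives $R(Q)\le3\alpha/a$, which is the first claim.

Finally, $t\le\sin t+t^2/2$ for all real $t$, so (3) and the second claim give
$$u^\top\sum_ip_ix_i\le\frac52\|u\|^2+\frac{3\alpha}a .$$
Maximizing over $\|u\|=\sqrt{\alpha/a}$ proves the third claim. ∎

We now assume $LD\ge\sigma/\sqrt{mn}$. The opposite case is treated at the end. Put
$$x_i(w)=\frac{\nabla F_i(w)-\nabla F(w)}s .$$
For each $w\in\mathcal W$ these vectors satisfy the hypotheses of Lemma D.1, and they are $(2L/s)$-Lipschitz in $w$.

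**Lemma D.2.** *Let $\frac1{50\sqrt m}\le a\le\frac1{50}$ and $\epsilon+\frac{C_0K}{50am}\le\beta<1$. With probability at least $1-\delta$, simultaneously for all $w\in\mathcal W$, every list obtained by changing at most $\epsilon m$ of the vectors $x_i(w)$ has a $(\beta,a)$-core.*

*Proof.* By the volume bound, $\mathcal W$ has a net of radius $\rho=as/(2L\sqrt m)$ with $N\le(1+2D/\rho)^d$ points. Apply Lemma D.1 at each net point with failure probability $\delta/N$. Write $\Lambda=nmDL/\sigma\ge\sqrt m$. Then $2D/\rho\le200\Lambda$ and $3/a\le150\Lambda$, so $\alpha\lesssim K/m$ and $d\lesssim K$. For a large enough $C_0\ge1$,
$$\beta\ge\epsilon+3\alpha/a+2d/m .$$

Given $w$, use the weights of the nearest net point. Each vector moves by at most $a/\sqrt m$. The weighted root mean square in any direction is then at most $\sqrt{1+2a}+a\le1+2a$, and the first moment changes by at most $1/\sqrt m$.

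Set to zero the weights of the changed vectors and of those with norm above $\sqrt m$. The former have mass at most $\epsilon$. The latter have mass at most $2d/m$, because $\sum_ip_i\|x_i(w)\|^2\le1.1d$. Then scale the weights down to total mass $1-\beta$.

These operations do not increase the second moment. They remove mass at most $\beta$, so by Cauchy–Schwarz they change the first moment by at most $\sqrt{1.1\beta}$. Its norm is now at most $6\sqrt{\beta/3}+\sqrt{\beta/2}+\sqrt{1.1\beta}\le6\sqrt\beta$. ∎

**The gradient error.** For Filtering and No-regret, apply Lemma D.2 with $a=1/50$. For GAN, apply it with $a=\frac1{50}\sqrt{K/m}$ and $\beta=\epsilon+C_0\sqrt{K/m}$. This is allowed because $K\ge2\log2>1$, and $a\le\beta\le1/140$ when $c$ is small. The subroutines commute with translations, so Theorem B.2 gives
$$e_t:=\|g^t-\nabla F(w^t)\|\le\Delta/2\quad\text{for all }t.$$
The event is uniform over parameters and corruptions, so it covers adaptive adversaries and any number of rounds.

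We use two standard facts about $F$. If $F$ is $L$-smooth and $\lambda$-strongly convex, with $\lambda\ge0$, then $w\mapsto w-\nabla F(w)/L$ is $(1-\lambda/L)$-Lipschitz (Nesterov, 2004, Theorem 2.1.5, applied to $\|w\|^2/2-F(w)/L$). Also, smoothness alone gives, for $0\le h\le1/L$,
$$F(w^t-hg^t)\le F(w^t)-h\langle\nabla F(w^t),g^t\rangle+\frac h2\|g^t\|^2=F(w^t)-\frac h2\big(\|\nabla F(w^t)\|^2-e_t^2\big).\tag{4}$$

**Convergence for strongly convex losses.** Since $\nabla F(w^*)=0$,
$$r_{t+1}\le\|w^t-g^t/L-w^*\|\le(1-\lambda/L)r_t+\Delta/(2L).\tag{5}$$
Iterating proves (a).

**Convergence for convex losses.** If $T=0$, then $E_0\le Lr_0^2/2\le r_0\Delta$. Otherwise $T\ge Lr_0/(2\Delta)$. By (5) with $\lambda=0$, the first $T$ steps stay within $2r_0$ of $w^*$ before projection, so $g^t=L(w^t-w^{t+1})$. Smoothness and convexity give
$$E_{t+1}\le\langle\nabla F(w^t),w^{t+1}-w^*\rangle+\frac L2\|w^{t+1}-w^t\|^2\le\frac L2(r_t^2-r_{t+1}^2)+e_tr_{t+1}.$$
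Averaging over $t<T$ shows that some $t\le T$ has $E_t\le Lr_0^2/(2T)+r_0\Delta\le2r_0\Delta$. By (4), the remaining steps add at most $T\Delta^2/(8L)\le r_0\Delta$. This proves (b).

**Convergence for non-convex losses.** We may assume $\|\nabla F(w^t)\|>\Delta$ for all $t<T$. Then $M>\Delta$, so the ball in Assumption 4(c) has radius greater than $4E_0/\Delta$. Moreover,
$$\|\nabla F(w^t)\|^2-e_t^2=\big(\|\nabla F(w^t)\|-e_t\big)\big(\|\nabla F(w^t)\|+e_t\big)\ge\frac\Delta2\|g^t\|.$$
By (4), at every point along a step, $F$ has fallen by at least $\Delta/4$ times the distance travelled. The first step to leave $\mathcal W$ would cross the boundary farther than $4E_0/\Delta$ from $w^0$, at a point of $\mathcal W$ where $F<F(w^*)$. This is impossible, so the projection never acts. Summing (4) with $h=1/L$ over $t<T$ proves (c).

**A very small parameter space.** It remains to consider $LD<\sigma/\sqrt{mn}$. Then $LD<\Delta$, because $K\ge\log2$, and the bounds (a)–(c) hold for *every* sequence in $\mathcal W$ that starts at $w^0$:

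- In (a), $r_T\le D\le\Delta/\lambda$.
- In (b), $T=0$.
- In (c), $\|\nabla F(w^0)\|\le\Delta$. Otherwise the preceding argument would keep an exact gradient step, of length greater than $D$, inside $\mathcal W$.

The original conclusions thus hold here whatever the subroutine returns. Our two additional claims, termination and $e_t\le\Delta/2$, are asserted in this case only with $D$ replaced in $K$ by the upper bound $\sigma/(L\sqrt{mn})$, for which the proof above applies unchanged. ∎
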